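# Convex Minimization with an Unknown Separable Kernel: The Deterministic Exponent Is 3/2 for U-Shaped Curvature and at Most 7/4 in General

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods of moving asymptotes replace a function of $n$ variables by separable convex models. This study asks how much it costs not to know the right model. Let $f$ be a $C^2$ convex function on the unit cube with partial derivatives bounded by 1. Suppose that $\nabla^2h\preceq\nabla^2f\preceq\kappa\nabla^2h$ for a separable convex kernel $h$, where $\kappa$ is known and $h$ is not. We give a deterministic nonmonotone algorithm that reaches accuracy $\varepsilon$ with $\kappa^{7/4}\,\mathrm{polylog}(n\kappa/\varepsilon)$ gradients. If every $h_i''$ is quasiconvex (U-shaped), as it is for moving asymptotes functions, entropies and logarithmic barriers, then $\kappa^{3/2}\,\mathrm{polylog}(n\kappa/\varepsilon)$ gradients suffice. For this class we also prove that every deterministic method needs $\Omega((\kappa/\log\kappa)^{3/2})$ evaluations, with $n$ and $1/\varepsilon$ polynomial in $\kappa$. The linear dependence on $\kappa$ that is available for a known kernel is therefore unattainable.

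**Key words:** Large-scale convex optimization, moving asymptotes, separable subproblems, relative smoothness, nonmonotone algorithm, oracle complexity

## INTRODUCTION

We study the bound-constrained problem:

$$f^*=\min_{x\in[0,1]^n}f(x)\tag{1}$$

where $f$ is convex and $C^2$, and $|\partial_if|\le1$. Any box and any known gradient bound reduce to this form by scaling.

The Method of Moving Asymptotes (MMA) solves such problems through separable convex subproblems (Svanberg, 1987, 2002). In 2013, Hu and Wang combined these subproblems with a relaxed nonmonotone line search. On one test function they observed iteration counts that grew very slowly up to $n=10000$. They also found that the best model parameters depend on the function, and they left the choice of parameters open.

Behind that question is a more basic one. Suppose a good separable model of $f$ exists. Can a method exploit it at large scale without being told what it is, and at what price? We formalize the premise as follows.

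**Assumption 1:** There is a convex $C^2$ *kernel* $h(x)=\sum_ih_i(x_i)$ such that, on the cube:

$$\nabla^2h(x)\preceq\nabla^2f(x)\preceq\kappa\nabla^2h(x)\tag{2}$$

The method knows $\kappa\ge1$, but not $h$.

We call the kernel *U-shaped* if every $h_i''$ is quasiconvex, which includes monotone and convex $h_i''$. The rational MMA functions $p/(U-t)+q/(t-L)$ with $p,q\ge0$ are U-shaped, as are those of Hu and Wang (2013). So are quadratics, entropies, logarithmic barriers and powers $|t-c|^p$ with $p\ge2$. Poles must lie outside the interval. The type, weight and shift may differ between coordinates.

For a known kernel, Eq. 2 is relative smoothness together with relative strong convexity. Bregman gradient descent then needs $O(\kappa\log(n\kappa/\varepsilon))$ gradients (Birnbaum *et al*., 2011; Bauschke *et al*., 2017; Lu *et al*., 2018). In 2022, Dragomir *et al*. showed that Bregman methods cannot be accelerated for general kernels. Recent adaptive Bregman methods still take the kernel as input (Kunstner *et al*., 2026; Scieur, 2026).

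Guarantees for an unknown geometry mainly concern quadratic kernels, that is, preconditioners (Duchi *et al*., 2011; Kovalev, 2026). The closest result is that of Kunstner *et al*. (2023). For an unknown diagonal quadratic kernel, their method contracts the error by $1-1/(\sqrt{2n}\,\kappa)$ per accepted step, and its bound on the number of backtracking steps is linear in $n$. Cutting-plane methods need no kernel, but use $O(n\log(n/\varepsilon))$ evaluations (Nemirovski and Yudin, 1983).

We prove the following bounds for deterministic methods. Factors polylogarithmic in $n\kappa/\varepsilon$ are omitted, and the lower bounds use $n$ and $1/\varepsilon$ polynomial in $\kappa$.

| Kernel | Sufficient evaluations | Necessary evaluations |
|---|---|---|
| Unknown and U-shaped | $\kappa^{3/2}$ (Theorem 2) | $\kappa^{3/2}$ (Theorem 3) |
| Unknown and arbitrary | $\kappa^{7/4}$ (Theorem 2) | $\kappa^{3/2}$ (Theorem 3) |

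The difficulty is that curvature can rise abruptly, as it does near an asymptote. One coordinate entering such a region can corrupt the partial derivatives of all the others. We average $f$ along rays from the current center, with weights that decay geometrically. After averaging, the curvature in each coordinate is controlled by that coordinate's share of the optimality gap. Momentum then makes each retreat from a steep region cheap enough to be charged to the gap.

Several ingredients are borrowed:

- The momentum recursion is that of Nesterov (1983), in the form of Auslender and Teboulle (2006).
- Smoothing before accelerating appears in Duchi *et al*. (2012). We treat quadrature error as an inexact oracle, following Devolder *et al*. (2014).
- Multiplicative growth from a tiny initial scale is familiar from parameter-free learning (Orabona and Pál, 2016).
- The lower bound uses resisting oracles and chain functions (Nemirovski and Yudin, 1983; Carmon *et al*., 2020), hiding by symmetry (Vondrák, 2013) and convex Jensen differences (Burbea and Rao, 1982).

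Section 2 presents the algorithm and section 3 proves the upper bounds. Section 4 constructs the test functions for the lower bound.

## NONMONOTONE ALGORITHM WITH SEPARABLE SUBPROBLEMS

Fix $\varepsilon\in(0,1/2]$ and a sufficiently large absolute constant $C_0$. For an integer $\Lambda\ge3$, put:

$$\delta=2^{-\Lambda},\quad b=\frac1{32\Lambda},\quad A=\left\lceil C_0\sqrt{\kappa\Lambda^3}\right\rceil,\quad\alpha=\frac1A,\quad\beta=\frac1{A\Lambda},\quad S=\left\lfloor\frac{bA}{100}\right\rfloor$$

Let $T$ be the least multiple of $S$ with $T\ge112\kappa A\Lambda^3$. Choose the least $\Lambda$ for which:

$$T+1\le1/\delta,\qquad75\kappa An\delta\le\varepsilon\tag{3}$$

Then $\Lambda=O(\log(n\kappa/\varepsilon))$. We take $C_0$ large enough that $bA\ge200$.

The algorithm works in phases of $T$ iterations. Each phase has a center in $[A\delta,1-A\delta]^n$, which we translate to the origin. The cube becomes $D=\prod_iD_i$, where $D_i$ has length 1 and contains $[-A\delta,A\delta]$.

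**Separable subproblems and move limits:** Each coordinate keeps a position $z\in D_i$ and a piecewise constant model curvature $\rho$ on $D_i$. Initially $z=0$ and $\rho\equiv\delta$. Given a slope $g$, the new position $z'$ solves:

$$\begin{aligned}\min_{v\in D_i}\quad&gv+\int_z^v(v-c)\rho(c)\,dc\\\text{s.t.}\quad&(1+\beta)\min\{z,-\delta\}\le v\le(1+\beta)\max\{z,\delta\}\end{aligned}\tag{4}$$

Thus $z$ moves against $g$ until the integral $M$ of $\rho$ over the traversed interval equals $|g|$, or a constraint stops it. If $M<|g|$ and $z'$ is not an endpoint of $D_i$, we multiply $\rho$ on the traversed interval by $|g|/M$. We call this a *reinforcement*.

**Lemma 1:** Let $z^1,\dots,z^T$ be generated from any slopes $g^1,\dots,g^T\in[-1,1]$. For every $u\in D_i$ there are $\theta_k\in[0,1]$ such that:

$$\sum_kg^k\big(z^k-(1-\theta_k)u\big)\le\delta,\qquad\sum_k\theta_k\le6A\Lambda^3\tag{5}$$

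**Proof:** The potential $P=\int_z^u(u-c)\rho(c)\,dc$ is nonnegative and initially at most $\delta$. Let $s=-\operatorname{sign}g$. With $\rho$ fixed, the move from $z$ to $z'$ decreases $P$ by:

$$\int_z^{z'}(u-c)\rho(c)\,dc\ge Ms(u-z')$$

We show that the whole step decreases $P$ by at least $g(z'-(1-\theta)u)$.

- Suppose there is no reinforcement. Then either $M=|g|$, or $z'$ is the endpoint of $D_i$ in direction $s$ and so $s(u-z')\le0$. Take $\theta=0$.
- Suppose there is a reinforcement and $s(u-z')\le0$. The added curvature raises $P$ by at most $(|g|-M)|z'-u|$. Again take $\theta=0$.
- Suppose there is a reinforcement and $s(u-z')>0$. No curvature is added between $z'$ and $u$. Take $\theta=1-M/|g|$. The decrease is at least $(1-\theta)g(z'-u)$, which suffices because $gz'<0$.

Summation gives the first inequality.

A reinforced interval contains $[a,(1+\beta)a]$ or its mirror image, for some $a\ge\delta$. On it, $\ln\rho$ increases by at least $\theta$. The final $\rho$ has integral at most $\delta+T\le1/\delta$, and $\ln(\rho/\delta)\le3\Lambda\ln2+\delta^2\rho$. Hence:

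$$\frac\beta2\sum_k\theta_k\le\int_{c\in D_i,\ |c|\ge\delta}\ln\frac{\rho(c)}\delta\,\frac{dc}{|c|}\le6(\ln2)^2\Lambda^2+1\le3\Lambda^2$$

This is the second inequality. ∎

**Combination of gradients along a ray:** Let $G=f-f^*$ and $\Delta=G(0)$, so that $0\le G\le n$. Put $s_l=15/16+lb$. Let $\pi_l$, $|l|\le\Lambda$, be probabilities proportional to $2^{-|l|}$. The algorithm has two modes, each defined by a random variable $\sigma$ and an integer $B$.

- **Mode U, for U-shaped kernels:** $\sigma=s_l$ with probability $\pi_l$, and $B=1$.
- **Mode G, for general kernels:** with probability $\pi_l$, $\sigma$ is uniform on $[s_l-b/2,s_l+b/2]$, and $B=\lceil4\sqrt A\rceil$.

Divide $[s_l-b/2,s_l+b/2]$ into $B$ equal cells with midpoints $s_{l1},\dots,s_{lB}$. Define the convex functions:

$$F(x)=\mathbb E\,G(\sigma x),\qquad\hat F(x)=\sum_l\frac{\pi_l}B\sum_{j=1}^BG(s_{lj}x)\tag{6}$$

Since $s_{\Lambda+1}(1+b)\le1$, these are defined on $D^+=(1+b)D$, as are all expressions below that involve $s_{l\pm1}$. The algorithm uses only $\nabla\hat F$. It costs $(2\Lambda+1)B$ gradients of $f$, and its entries lie in $[-1,1]$.

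For the analysis, fix a minimizer $u$ of $f$ and put:

$$\psi_i(t)=h_i(t)-h_i(u_i)-h_i'(u_i)(t-u_i)+\partial_if(u)(t-u_i),\qquad\Psi(x)=\sum_i\psi_i(x_i)$$

Optimality gives $\partial_if(u)(t-u_i)\ge0$ on $D_i$. Integrating Eq. 2 therefore yields:

$$\Psi\le G\le\kappa\Psi,\qquad0\le\psi_i\le1,\qquad\int_{D_i}\psi_i''\le2\tag{7}$$

The last two bounds follow by varying one coordinate and using $|\partial_if|\le1$. Finally, define:

$$H_i(t)=\mathbb E\,\psi_i(\sigma t),\qquad\bar\psi_i(t)=\delta+\sum_l\pi_l\psi_i(s_lt)$$

By Eq. 2, the function $\kappa\sum_iH_i(x_i)-F(x)$ is convex.

**Lemma 2:** Let Assumption 1 hold, with a U-shaped kernel if mode U is used. For $x\in D^+$ and $t,t'\in D_i^+$:

(a) $G(s_0x)\le F(x)$ and $\sum_i\bar\psi_i(x_i)\le F(x)+n\delta$. If $x\in D$, then $F(x)\le\kappa\Psi(x)+\Delta/16$.

(b) If $|t'-t|\le b|t|$, then $\bar\psi_i(t')\le5\bar\psi_i(t)$.

(c) $t^2H_i''(t)\le20\,b^{-2}\,\bar\psi_i(t)$.

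(d) $0\le F(x)-\hat F(x)\le\alpha(F(x)+n\delta)/16$.

**Proof:** The first two claims of (a) follow from Jensen's inequality and Eq. 7. The third follows from $G(\sigma x)\le\sigma G(x)+(1-\sigma)\Delta$ and $\mathbb E\sigma=15/16$.

Let $\phi$ be convex with values in $[0,V]$, and write $\phi_l=\phi(s_l)$. The geometric weights give the first inequality below. Comparison with secant slopes gives the second:

$$\sum_l\pi_l(\phi_{l-1}+\phi_{l+1})\le4\Big(\sum_l\pi_l\phi_l+\delta V\Big)\tag{8}$$

$$\phi'(s_l+b/2)-\phi'(s_l-b/2)\le\frac2b(\phi_{l-1}+\phi_{l+1})\tag{9}$$

For (b) and (c), take $\phi(s)=\psi_i(st)$ and $V=1$. The point $s_lt'$ lies between $s_{l-1}t$ and $s_{l+1}t$. Thus $\psi_i(s_lt')\le\phi_{l-1}+\phi_{l+1}$, and Eq. 8 gives (b).

Next, $t^2H_i''(t)\le\mathbb E\,\phi''(\sigma)$. In mode G, Eq. 8 and 9 bound this by $8b^{-2}\bar\psi_i(t)$. In mode U, quasiconvexity implies that $\phi''\ge\phi''(s_l)$ on the whole of one side of $s_l$. A second difference with step $b/2$ on that side gives:

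$$\phi''(s_l)\le4b^{-2}(\phi_{l-1}+\phi_l+\phi_{l+1})$$

Now Eq. 8 proves (c).

In mode U we have $F=\hat F$. In mode G, take $\phi(s)=G(sx)$ and $V=n$. On a cell of width $w$, the mean of $\phi$ minus its midpoint value lies between 0 and $w/8$ times the increase of $\phi'$ across the cell. Summing with Eq. 8 and 9 gives $0\le F-\hat F\le(F+n\delta)/B^2$, which proves (d). ∎

**Algorithm 1:**

**Step 1:** Select the mode. Take the midpoint of the cube as the first center.

**Step 2:** Translate the center to 0. Set $x^0=z^0=0$ and $\rho_i\equiv\delta$ for all $i$.

**Step 3:** For $k=1,\dots,T$:

- **Step 3.1:** Put $y^k=(1-\alpha)x^{k-1}+\alpha z^{k-1}$ and compute $g^k=\nabla\hat F(y^k)$.
- **Step 3.2:** For each $i$, obtain $z_i^k$ from Eq. 4 with slope $g_i^k$. Reinforce $\rho_i$ when required.
- **Step 3.3:** Put $x^k=(1-\alpha)x^{k-1}+\alpha z^k$.

**Step 4:** Form $s_0T^{-1}\sum_{k=1}^Tx^k$, undo the translation and project onto $[A\delta,1-A\delta]^n$. This is the new center. Return it if $\Lambda$ phases are complete. Otherwise go to Step 2.

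No descent test is made. The analysis controls only the average value over a phase.

## GLOBAL CONVERGENCE AND COMPLEXITY

Throughout this section the hypotheses of Lemma 2 hold. Put $q^k=x^k-y^k=\alpha(z^k-z^{k-1})$ and:

$$e_i^k=\max_{t\in\{x_i^k,\,y_i^k\}}\big[H_i(t+q_i^k)+H_i(t-q_i^k)-2H_i(t)\big]$$

The next lemma charges these curvature errors to the optimality gap, one coordinate at a time.

**Lemma 3:** All points in the definition of $e_i^k$ lie in $D_i^+$, and:

$$\kappa A\sum_{k=1}^Te_i^k\le\frac18\sum_{k=1}^T\bar\psi_i(x_i^k)+12\kappa A\delta T\tag{10}$$

**Proof:** We drop the index $i$. By the move limits, each of $\max\{z,\delta\}$ and $\max\{-z,\delta\}$ grows by a factor less than 3 in any $A\Lambda$ iterations.

Divide the phase into windows of $S$ iterations. Consider one window, $j=k+1,\dots,k+S$.

*Case 1: $|z^k|\le A\delta$.* Then $|z^j|\le3A\delta$ and $|q^j|\le6\delta\le bA\delta$, so the points lie in $D_i^+$. The last bound of Eq. 7 gives $e^j\le2|q^j|\le12\delta$.

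*Case 2: $|z^k|>A\delta$.* By symmetry, let $z^k>0$. Slow growth implies that $k>A\Lambda$ and that the last $A\Lambda$ positions were all at least $z^k/3$. These positions have weight at least $1-\delta$ in $x^k$. Therefore:

$$x^k\ge z^k/3-2\delta\ge z^k/4$$

Within the window, $-3\delta\le z^j\le3z^k$. Each upward move of $z$ is at most $3\beta z^k+4\delta$, so the upward moves total at most $7z^k$. The total variation of $z$ in the window is then at most $16z^k$. Hence:

$$|q^j|\le16\alpha x^k,\qquad\sum_j|q^j|\le64\alpha x^k$$

Since $|z^j|\le12x^k$, both $x^j$ and $y^j$ are within $13S\alpha x^k$ of $x^k$. All points in the definition of $e^j$ thus lie in the interval:

$$I=\{t:|t-x^k|\le0.29\,b\,x^k\}\subset D_i^+$$

Any $t,t'\in I$ satisfy $|t'-t|\le b|t|$. Let $m=\min_j\bar\psi(x^j)$. By Lemma 2(b) and (c), $H''\le400m/(bx^k)^2$ on $I$. Consequently:

$$\kappa A\sum_je^j\le\frac{400\cdot64^2\,\kappa}{Ab^2}\,m\le\frac{400\cdot64^2\,\kappa}{Ab^2S}\sum_j\bar\psi(x^j)$$

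Because $S\ge bA/200$, the last coefficient is $O(\kappa\Lambda^3/A^2)$. It is at most $1/8$ when $C_0$ is large. Adding the windows proves Eq. 10. ∎

**Theorem 1:** The gap $\Delta'$ at the new center of a phase satisfies:

$$\Delta'\le\Delta/4+53\kappa An\delta\tag{11}$$

**Proof:** Put $E_k=\kappa\sum_ie_i^k$. Since $\kappa\sum_iH_i-F$ is convex, $E_k$ bounds the second differences of $F$ with step $q^k$ at both $x^k$ and $y^k$.

Let $\ell_k$ be the tangent plane of $\hat F$ at $y^k$. Then $\ell_k\le\hat F\le F$ on $D^+$. Apply the second-difference bound to $F-\ell_k\ge0$ at $y^k$, and to $F\ge0$ at $x^k$:

$$F(x^k)-\ell_k(x^k)\le2\big(F(y^k)-\hat F(y^k)\big)+E_k,\qquad F(y^k)\le2F(x^k)+E_k$$

Together with Lemma 2(d), these give:

$$F(x^k)\le\ell_k(x^k)+\frac\alpha4F(x^k)+2E_k+\frac{\alpha n\delta}8\tag{12}$$

Apply Lemma 1 in each coordinate with the point $u_i$, and put $v_i^k=(1-\theta_{k,i})u_i$. By Step 3.3 and Lemma 2(a):

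$$\ell_k(x^k)\le(1-\alpha)F(x^{k-1})+\alpha\Big[\langle g^k,z^k-v^k\rangle+\kappa\Psi(v^k)+\frac\Delta{16}\Big]\tag{13}$$

Convexity gives $\psi_i(v_i^k)\le\theta_{k,i}\psi_i(0)$, and $\Psi(0)\le\Delta$. Thus Eq. 5 yields:

$$\sum_k\big[\langle g^k,z^k-v^k\rangle+\kappa\Psi(v^k)\big]\le n\delta+6\kappa A\Lambda^3\Delta$$

Write $\Sigma=\sum_{k=1}^TF(x^k)$. Lemmas 3 and 2(a) yield:

$$2A\sum_kE_k\le\frac14(\Sigma+Tn\delta)+24\kappa An\delta T$$

Insert Eq. 13 into Eq. 12, multiply by $A$ and sum over $k$. Since $F(x^0)=\Delta$ and $F(x^T)\ge0$, we obtain:

$$\frac\Sigma2\le\Big(A+6\kappa A\Lambda^3+\frac T{16}\Big)\Delta+26\kappa An\delta T\le\frac{T\Delta}8+26\kappa An\delta T$$

By convexity and Lemma 2(a), the point formed in Step 4 has gap at most $\Sigma/T$. The projection adds at most $nA\delta$. ∎

**Theorem 2:** Let $f$ in Eq. 1 satisfy Assumption 1 and let $0<\varepsilon\le1/2$. Algorithm 1 returns a point with $f(x)-f^*\le\varepsilon$ after:

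(a) $O\big(\kappa^{7/4}\log^8(n\kappa/\varepsilon)\big)$ gradient evaluations in mode G, for every kernel;

(b) $O\big(\kappa^{3/2}\log^7(n\kappa/\varepsilon)\big)$ gradient evaluations in mode U, if the kernel is U-shaped.

**Proof:** By Eq. 11 and 3, the gap after $\Lambda$ phases is at most $n4^{-\Lambda}+71\kappa An\delta\le\varepsilon$. The number of gradients is $\Lambda T(2\Lambda+1)B$. Here $T=O(\kappa^{3/2}\Lambda^{9/2})$, and $B$ is either 1 or $O(\kappa^{1/4}\Lambda^{3/4})$. ∎

## WORST-CASE TEST FUNCTIONS

We now show that the exponent in Theorem 2(b) is optimal. The variables form about $\kappa/\log\kappa$ groups, which a method discovers one at a time. Each group contains soft variables, which must become large, and stiff variables, which must stay small. Telling them apart takes about $\sqrt{\kappa/\log\kappa}$ queries, and the next group stays hidden meanwhile. The notation of this section is independent of the preceding two.

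**Function 1: A chain of groups.** Let $t$ be a large even integer and put:

$$m=t^2,\quad R=2000m,\quad L=\ln R,\quad\gamma=1/L,\quad\mu=1/(2mL),\quad d=2mt$$

A vector $y\in Y=[1/2,2R]^d$ consists of $m$ groups. Group $j$ has $t$ soft variables and $t$ stiff variables $c_j=(c_{j1},\dots,c_{jt})$. Let $C_j$ be the sum of its stiff variables and $P_j$ the sum of all its variables. Put $o_j=6\sum_{l<j}C_l$ and $q(\tau)=(\tau-1)_+^3/3$, and define:

$$M(y)=\min_{s\in\mathbb R}\Big\{-s+\sum_{j=1}^mP_j\,q\Big(\frac{s-o_j}{P_j}\Big)\Big\}\tag{14}$$

Let $\Theta''(a)=a^{\gamma-1}$ with $\Theta(1)=\Theta'(1)=0$, and let $E(a)=a\ln a-a+1$. Set:

$$\lambda(a,a')=\Theta(a)+\Theta(a')-2\Theta\Big(\frac{a+a'}2\Big),\qquad Q(c)=16mL\Big[\Theta(c_1)+\sum_{i<t}\lambda(c_i,c_{i+1})\Big]$$

$$f_0(y)=M(y)+\sum_jQ(c_j)+\mu\sum_aE(y_a),\qquad\varphi(y)=f_0(y)-\sum_aE(y_a)\tag{15}$$

Give soft variables the weight $w_a=\mu$ and stiff variables the weight $w_a=1$. Put $\kappa_0=250mL$, so that $w_a\le1\le\kappa_0w_a$.

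Let $W(j,i)\subset\mathbb R^d$ be the subspace of vectors with two properties. They vanish on all groups after $j$. In group $j$, all their entries except the first $i$ stiff entries are equal.

**Lemma 4:** The function $f_0$ is $C^2$ on $Y$, and:

(a) $\sum_aw_av_a^2/y_a\le v^T\nabla^2f_0(y)v\le\kappa_0\sum_aw_av_a^2/y_a$ for all $v$.

(b) If $y^*$ has soft entries $R$ and stiff entries 1, then $f_0(y^*)\le-1000mt$. If all entries in the last group of $y$ equal 1, then $f_0(y)\ge-408mt$.

(c) If $y\in Y$, $y-\mathbf 1\in W(j,i)$ and $0\le i\le t/2$, then $\nabla\varphi(y)\in W(j,i+1)$.

**Proof:** Write $\|v\|_y^2=\sum_av_a^2/y_a$, and let $v_c$ be the stiff part of $v$.

*Curvature of $M$.* The expression in Eq. 14 is $C^2$ and jointly convex, being a linear term plus perspectives. At its minimizer, the numbers $\tau_j=(s-o_j)/P_j$ satisfy $\sum_jq'(\tau_j)=1$. In particular:

$$s\le o_j+2P_j\quad\text{for all }j\tag{16}$$

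Call $j$ active if $\tau_j>1$. Some index is active, so the second derivative in $s$ is positive there. Thus $M$ is convex and $C^2$.

Let a dot denote the derivative along $v$, and let $J$ be the last active index. The Hessian of a partial minimum is bounded by the joint Hessian for any choice of $\dot s$. Choosing $\dot s=\dot o_J$ and using $q''(\tau_j)\le2$ gives:

$$v^T\nabla^2Mv\le2\sum_{j\text{ active}}\frac{(\dot o_J-\dot o_j-\tau_j\dot P_j)^2}{P_j}$$

For active $j$ we have $o_J-o_j\le s-o_j\le2P_j$. The Cauchy–Schwarz inequality then gives $(\dot o_J-\dot o_j)^2\le12P_j\|v_c\|_y^2$. It also gives $\sum_j\dot P_j^2/P_j\le\|v\|_y^2$. Therefore:

$$0\le v^T\nabla^2Mv\le48m\|v_c\|_y^2+16\|v\|_y^2\tag{17}$$

*Curvature of $Q$.* Put $r(a)=a^{1-\gamma}$, so that $a/6\le r(a)\le2a$ on $[1/2,2R]$. For one term $\lambda(a,a')$ and a direction $(v_1,v_2)$, define:

$$p=\Big(\frac{v_1}{\sqrt{r(a)}},\frac{v_2}{\sqrt{r(a')}}\Big),\qquad e=\frac{(\sqrt{r(a)},\sqrt{r(a')})}{\sqrt{r(a)+r(a')}},\qquad\omega=\frac{a-a'}{a+a'}$$

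The Hessian form of $\lambda$ equals $|p|^2-\zeta\langle e,p\rangle^2$, where the binomial series gives:

$$\zeta=\tfrac12\big[(1+\omega)^{1-\gamma}+(1-\omega)^{1-\gamma}\big]\le1-\gamma\omega^2/4$$

Also $|e_1-e_2|\le|e_1^2-e_2^2|\le|\omega|$. Writing $p=\langle e,p\rangle e+p^\perp$, we obtain:

$$(p_1-p_2)^2\le2\omega^2\langle e,p\rangle^2+4|p^\perp|^2\le8L\big(|p|^2-\zeta\langle e,p\rangle^2\big)$$

For a whole chain, put $p_i=v_i/\sqrt{r(c_i)}$. Then $\sum_ip_i^2\le t^2\big[p_1^2+\sum_{i<t}(p_i-p_{i+1})^2\big]$. Each variable occurs in at most two terms of $Q$. Hence:

$$\sum_i\frac{v_i^2}{c_i}\le v^T\nabla^2Q(c)v\le192mL\sum_i\frac{v_i^2}{c_i}\tag{18}$$

Part (a) follows from Eq. 17 and 18.

*Values.* At $y^*$, the choice $s=tR$ gives $M\le-tR$. The terms $Q$ vanish there, and the entropy term is at most $\mu mtRL=tR/2$. This proves the first claim of (b).

Since $Q$ and its gradient vanish at $\mathbf 1$, Eq. 18 gives $Q(c)\ge\sum_iE(c_i)$. If the last group equals 1, Eq. 16 gives $M\ge-6\sum_jC_j-4t$. The second claim now follows from $E(a)-6a\ge1-\exp(6)>-403$.

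*Gradients.* Under the hypothesis of (c), at least half of the stiff variables of group $j$ share the common value of its soft variables. Thus $P_j\le3C_j$, and Eq. 16 gives $s\le o_{j+1}$ when $j<m$. No later index is active. So $\nabla M$ vanishes on later groups and is constant on group $j$.

The gradient of $\lambda$ vanishes where its arguments are equal. Hence $\nabla Q(c_j)$ is supported on the first $i+1$ entries, and $\nabla Q$ vanishes on later groups. The entropy terms preserve equality of entries, and $E'(1)=0$. This proves (c). ∎

**Function 2: The chain hidden in high dimension.** Let $\nu$ be a large absolute integer constant. Put:

$$K=1+(m-1)t/2,\qquad N=2dKt^{4\nu},\qquad n=2dN^2$$

Let $W_1=\{0\}$ and $W_{K+1}=\mathbb R^d$. Let $W_2\subset\dots\subset W_K$ list the spaces $W(j,i)$ with $1\le j<m$ and $1\le i\le t/2$ in lexicographic order. By Lemma 4(c), for $y\in Y$ and $k\le K$:

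$$y-\mathbf 1\in W_k\ \Longrightarrow\ \nabla\varphi(y)\in W_{k+1}\tag{19}$$

For disjoint $N$-element sets $B_1,\dots,B_d\subset\{1,\dots,n\}$, let $V$ be the $n\times d$ matrix with columns $\mathbf 1_{B_a}/\sqrt N$. Let $Z$ be any matrix with $\|Z-V\|\le t^{-2\nu}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[4,\infty)$. On $[1,R]^n$ define:

$$f(x)=\frac1N\sum_{i=1}^nE(x_i)+\chi\big(t^{-2\nu}|\xi|^2\big)\,\varphi(\mathbf 1+Z^T\xi),\qquad\xi=\frac{x-\mathbf 1}{\sqrt N}\tag{20}$$

The second term is zero when $|\xi|\ge2t^\nu$.

**Lemma 5:** The function in Eq. 20 satisfies Eq. 2 with $\kappa=3\kappa_0$ and the U-shaped kernel $h=(2N)^{-1}\sum_iw_iE(x_i)$. Here $w_i=w_a$ for $i\in B_a$, and $w_i=1$ elsewhere. Moreover, $f(x)-\min f\ge1$ whenever $Z^T\xi\in W_K$.

**Proof:** Put $y=\mathbf 1+Z^T\xi$. The vector $\bar y=\mathbf 1+V^T\xi$ consists of the means of $x$ over the sets $B_a$. Where $|\xi|\le2t^\nu$, we have $|y-\bar y|\le2t^{-\nu}$, so $y$ lies in the interior of $Y$.

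By Lemma 4(a) and evaluation at $\mathbf 1$, the function $\varphi$ and its first two derivatives are bounded on $Y$ by a power of $t$ that does not depend on $\nu$. The derivatives of the cutoff are $O(t^{-\nu})$. For a unit vector $v$ and $\bar v=V^Tv$, it follows that:

$$v^T\nabla_\xi^2f\,v=\sum_i\frac{v_i^2}{x_i}+\chi\,\bar v^T\nabla^2\varphi(y)\bar v+O(t^{C-\nu})$$

with an absolute constant $C$. Up to an error of the same order, Lemma 4(a) places $\bar v^T\nabla^2\varphi(y)\bar v$ between:

$$\sum_a(w_a-1)\frac{\bar v_a^2}{\bar y_a}\qquad\text{and}\qquad\sum_a(\kappa_0w_a-1)\frac{\bar v_a^2}{\bar y_a}$$

The Cauchy–Schwarz inequality gives $\bar v_a^2/\bar y_a\le\sum_{i\in B_a}v_i^2/x_i$. Recall that $w_a-1\le0\le\kappa_0w_a-1$ and $0\le\chi\le1$. Choose $\nu$ so that the total error is at most $\mu/(2R)$. Then:

$$\frac12\sum_i\frac{w_iv_i^2}{x_i}\le v^T\nabla_\xi^2f\,v\le\Big(\kappa_0+\frac12\Big)\sum_i\frac{w_iv_i^2}{x_i}$$

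This proves the first claim.

At $\xi=V(y^*-\mathbf 1)$ the cutoff equals 1, so $\min f\le f_0(y^*)+1$. Jensen's inequality gives $N^{-1}\sum_iE(x_i)\ge\sum_aE(\bar y_a)\ge0$. Hence $f(x)\ge\chi\cdot(f_0(y)-1)$ everywhere, the right side being zero where $\chi=0$. If $Z^T\xi\in W_K$, the last group of $y$ equals 1. Lemma 4(b) then proves the second claim. ∎

**Theorem 3:** There are absolute constants $c,C>0$ such that, for every sufficiently large $\kappa$, the following holds in some dimension $n\le\kappa^C$. Every deterministic method that solves Eq. 1 to accuracy $\kappa^{-C}$, for all $f$ satisfying Assumption 1 with a U-shaped kernel, needs at least

$$c\,(\kappa/\log\kappa)^{3/2}$$

evaluations of $(f,\nabla f)$ at points of the cube in the worst case.

**Proof:** Take the largest even $t$ with $3\kappa_0\le\kappa$. Then $K-1=\Omega((\kappa/\log\kappa)^{3/2})$. We work on $[1,R]^n$ and count the output as a query. It suffices to defeat $K$ queries.

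Choose the disjoint sets $B_a$ uniformly at random, and construct $Z$ while the method runs. After query $k$, let $\Pi_k$ be the orthogonal projection onto the span of the scaled queries $\xi^1,\dots,\xi^k$. Define:

$$Zv=(I-\Pi_k)Vv\qquad\text{for }v\in W_{k+1}\cap W_k^\perp$$

For the completed matrix, this construction gives $Z^T\xi^k\in W_k$ for every $k$. By Eq. 19, the value and gradient of Eq. 20 at query $k$ depend only on the restriction of $Z$ to $W_{k+1}$, which is already defined. We return these answers. If Eq. 20 would require $\varphi$ outside $Y$, we return an arbitrary fixed answer. This does not happen for the realization selected below.

By induction, $\Pi_k$ depends only on the restriction of $V$ to $W_k$. Condition on this restriction, and let $v\perp W_k$ be a unit vector. Then $Vv$ is the sum of two independent parts with disjoint supports:

- One part is exchangeable on the union of the sets that belong to the tied variables of the current group. It has zero sum, and the union has at least $N$ elements. This part is absent for $k=1$.
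- The other part is exchangeable on the unassigned coordinates, of which there are at least $dN^2$. The square of its sum is at most $dN$.

Consider an exchangeable vector on $n'$ coordinates with norm at most 1 and fixed sum $a$. Its second-moment matrix has norm at most $\max\{a^2/n',1/(n'-1)\}$. The cross moments of the two parts vanish, because the first has mean zero. The conditional second-moment matrix of $Vv$ therefore has norm at most $2/N$, and $\mathbb E|\Pi_kVv|^2\le2K/N$.

Summing over an orthonormal basis adapted to the spaces $W_k$ gives:

$$\mathbb E\|Z-V\|_F^2\le2dK/N=t^{-4\nu}$$

Fix a realization with $\|Z-V\|\le t^{-2\nu}$. All answers are then exact for a single function of the form in Eq. 20. By Lemma 5, each of the $K$ queries has gap at least 1.

The dimension, the side of the box and the gradient bound are polynomial in $t$. Rescaling to the normalization of Eq. 1 preserves Eq. 2 and the U-shape. It leaves a gap greater than $\kappa^{-C}$ for a suitable $C$. ∎

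## CONCLUSION

When a separable model matches the curvature of a convex function within a factor $\kappa$, the function can be minimized without knowing the model. The number of gradients depends only polylogarithmically on the dimension and the accuracy. For U-shaped kernels, the deterministic complexity in high dimension is $\kappa^{3/2}$ up to logarithmic factors.

This also limits what parameter selection can achieve. On this class, no deterministic rule that chooses asymptotes or line search parameters from values and gradients can match the rate available for a known kernel. The obstruction is already present when the kernel is an entropy with one unknown binary weight per coordinate.

For arbitrary separable kernels, the exponent lies between $3/2$ and $7/4$, and we have not determined it. Theorem 3 does not cover randomized methods or narrower families such as quadratic or purely rational kernels. The results do not address multi-peak functions. The constants and logarithmic factors of Algorithm 1 are large, and we make no claim about its numerical performance.
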